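# The Noise Floor of Gate Sizing in Linear Coupled RC Circuits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fixpoint algorithms for coupling-noise reduction find an optimal gate sizing whenever a feasible one exists. This paper asks which layouts admit one. We consider linear RC circuits with fixed capacitances and step-driven switch-level gates, and use the exact worst-case peak noise over all nodes of a net. Let ρ be the largest ratio, over all sets of nets, of the coupling capacitance inside the set to its total capacitance. We prove that no sizing brings every net below 0.36ρV_dd, whatever the wire resistances. Conversely, if sizes and timing are unrestricted, every uniform noise bound U with 4.74ρV_dd ≤ U ≤ V_dd can be met. For lumped nets in the limit of weak coupling, the constants become 2/e and 1, and both are sharp. The lower bound reflects a conservation law for noise, which is an exact identity on bipartite coupling graphs. One minimum-cut computation tests the resulting necessary condition and, when it fails, returns a set of nets that no sizing can repair.**

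***Index Terms*—Conservation law, coupling noise, densest subgraph, feasibility, gate sizing, signal integrity.**

## I. Introduction

A switching net injects charge into its neighbors through coupling capacitances, and the resulting glitches can corrupt the state of a circuit. After routing, the least disruptive repair is often to resize gates. A stronger driver protects its own net but disturbs its neighbors more, so one repair may force another.

Sizing methods that address this interaction are given by Xiao and Marek-Sadowska [2], Hashimoto *et al.* [3], and Becer *et al.* [4]. Sinha and Zhou [1], continuing work with Chu [5], treat every net as both aggressor and victim. They obtain the optimal sizes as a least fixpoint, on the condition that a solution exists. This condition matters in practice: at a noise bound of $0.1V_{\rm dd}$, violations remain on all thirteen benchmarks of [1]. A failed run, however, does not show whether the library, the timing constraints, or the layout is responsible.

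This paper asks how much noise is forced by the layout alone. We call the infimum of the worst noise, over all gate sizes, the *noise floor* $U^*$. With $V_{\rm dd}=1$, we show for linear, step-driven RC circuits with fixed capacitances that

$$0.36\,\rho\le\min(U^*,1)\le4.74\,\rho,\qquad \rho=\max_A\frac{\text{coupling capacitance inside }A}{\text{total capacitance of }A},$$

where $A$ ranges over nonempty sets of nets. The constants are independent of the number of nets, their topologies, their resistances, and the strength of the coupling. Informally, each coupling capacitor produces an amount of noise that its two nets must share, and sizing chooses the shares.

Earlier analyses estimate the noise at given sizes. The closest is the bound of Vittal and Marek-Sadowska [6] for two lumped nets, developed into an estimate for distributed nets in [7]. Devgan [8] gives an upper bound that grows with the slope of the aggressor. Morton and Dai [9] simplify the estimate of [7] for use in optimization. To our knowledge, neither a lower bound on exact noise that holds for all resistances nor a constant-factor characterization of the floor by capacitances has been given. One ingredient is classical: we observe that the metric of [6] is an expected score in Zermelo's tournament model [10], whose attainable scores are well understood [11], [12]. The main work is to pass from that metric to the exact circuit.

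Section II defines the problem, and Section III solves it for the closed-form metric. Sections IV and V bound the exact noise from below and above. Section VI combines the bounds and gives a feasibility test. Examples follow in Section VII, and Section VIII concludes.

## II. Problem Formulation

### A. Motivation

A designer who is left with violations must choose between enlarging the library, relaxing the timing, and changing the layout. A lower bound that involves only capacitances can rule out the first two options before sizing begins. To be conclusive, it must hold for the exact response of the circuit.

### B. Circuit Modeling

Let $G$ be the set of gates. Gate $i$ drives net $i$, a connected resistor network on a finite node set $X_i$. This includes π-type nets and RC trees. A circuit is *lumped* if every net has one node. As in [1], gate $i$ is a voltage source behind a resistance $r_i=\hat r_i/s(i)$, where $s(i)>0$ is its size. It is attached to one node of its net. We write $S=[s(i):i\in G]$.

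Every node has a positive capacitance to ground. Nodes $a,b$ of different nets are joined by a capacitance $k_{ab}=k_{ba}\ge0$. Let $d_a$ be the total capacitance at $a$, coupling included, and define

$$C_i\triangleq\sum_{a\in X_i}d_a,\qquad c_{ij}\triangleq\sum_{a\in X_i,\,b\in X_j}k_{ab},\qquad \tau_i\triangleq r_iC_i,$$

with $c_{ii}=0$. For $A\subseteq G$, let $C(A)=\sum_{i\in A}C_i$, and let $c(A)$ be the sum of $c_{ij}$ over unordered pairs of distinct nets in $A$. Other quantities indexed by nets or pairs are summed in the same way. Set

$$\rho\triangleq\max_{A\ne\emptyset}\frac{c(A)}{C(A)},\qquad \kappa\triangleq\max_i\sum_j\frac{c_{ij}}{C_i}.$$

We assume that some coupling is present, so $0<\rho\le\kappa/2<1/2$.

Let $D={\rm diag}(d_a)$ and $K=[k_{ab}]$. Let $Y$ be the conductance matrix of the wires and drivers, which has one diagonal block per net. Both $Y$ and $D-K$ are symmetric positive definite. Write $\mathbf 1_j$ for the indicator vector of $X_j$. The response $v^j$ to a unit step at gate $j$ solves

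$$(D-K)\dot v^j+Yv^j=Y\mathbf 1_j,\qquad v^j(0)=0.\tag{1}$$

### C. Problem Definition

The noise on net $i$ is

$$N(i)\triangleq\max_{a\in X_i}\ \sum_{j\ne i}\ \sup_{t\ge0}|v^j_a(t)|.$$

By superposition, this is the worst peak when every other gate switches once, at any time and in either direction. Given bounds $U(i)>0$, we ask whether some $S$ satisfies $N(i)\le U(i)$ for all $i$. The noise floor is

$$U^*\triangleq\inf_{S>0}\ \max_{i\in G}N(i).$$

As in the noise functions of [1], sizes act only through the drivers. If pin capacitances also grow with size, our lower bounds remain valid with each $C_i$ evaluated at the largest permitted sizes.

## III. Feasibility Under a Closed-Form Metric

### A. Noise Shares

Summing the two-net bound of [6] over neighbors gives the metric

$$\hat N(i)\triangleq\frac1{C_i}\sum_jc_{ij}\frac{\tau_i}{\tau_i+\tau_j}.$$

More generally, for symmetric weights $w_{ij}\ge0$, let

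$$q_i(\tau)\triangleq\sum_{j\ne i}w_{ij}\frac{\tau_i}{\tau_i+\tau_j}.$$

The two shares of a pair add up to its weight. Therefore

$$\sum_{i\in A}q_i(\tau)\ge w(A),\tag{2}$$

with equality when no pair of positive weight leaves $A$. In particular, $\sum_iC_i\hat N(i)=c(G)$ for every sizing, and $\max_i\hat N(i)\ge\rho$.

### B. Existence of the Fixpoint

The following converse to (2) is a variant of Zermelo's existence theorem [10]. We prove the form that we need.

*Lemma 1:* Suppose that $\mu(A)>w(A)$ for every nonempty $A$, and let $\bar\tau_i>0$. There is a unique $\tau$ with $0<\tau_i\le\bar\tau_i$ such that $q_i(\tau)\le\mu_i$ for all $i$, with equality whenever $\tau_i<\bar\tau_i$.

*Proof:* Scale time so that all $\bar\tau_i\le1$, and put $y_i=-\ln\tau_i$. The convex function

$$\Psi(y)=\sum_i\mu_iy_i+\sum_{\{i,j\}}w_{ij}\ln(e^{-y_i}+e^{-y_j})$$

has partial derivatives $\mu_i-q_i$. The stated conditions thus characterize its minimizers on the region $y_i\ge-\ln\bar\tau_i$. With $A_t=\{i:y_i>t\}$,

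$$\Psi(y)\ge\sum_i\mu_iy_i-\sum_{\{i,j\}}w_{ij}\min(y_i,y_j)=\int_0^\infty\big(\mu(A_t)-w(A_t)\big)\,dt.$$

The integral is at least a positive constant times $\max_iy_i$, so a minimizer exists.

Each term of $\Psi$ is affine between two minimizers. Their difference is therefore constant on each connected component $A$ of the weighted graph. If this constant were nonzero, the minimizer with the smaller $\tau$ on $A$ would satisfy $q_i=\mu_i$ throughout $A$. Summing would give $w(A)=\mu(A)$, a contradiction. ■

Take $w=c$, $\mu_i=C_iU(i)$, and $\bar\tau_i=\hat r_iC_i/l(i)$, where $l(i)$ is the lower size bound. The conditions of Lemma 1 are then the fixpoint equations of [1] for the metric $\hat N$, without upper size bounds. For a uniform bound $U$, that fixpoint exists and is unique when $U>\rho$. It does not exist when $U<\rho$.

### C. Range of Sizes

*Lemma 2:* Let $\rho<U\le1$ and $\bar\tau>0$, and put

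$$\theta=\frac2{U-\rho},\quad g=\frac{U+\rho}{2\rho},\quad \Lambda=\frac{C(G)}{\min_iC_i},\quad R=\theta^{\lfloor\log_g\Lambda\rfloor}.$$

There are time constants in $[\bar\tau/R,\bar\tau]$ for which all $\hat N(i)\le U$.

*Proof:* Apply Lemma 1 with $w=c$, $\mu_i=UC_i$, and $\bar\tau_i=\bar\tau$. Let $A_k=\{i:\tau_i\le\theta^k\tau_{\min}\}$. If $\theta^k\tau_{\min}<\bar\tau$, all constraints in $A_k$ are tight. Separating neighbors inside and outside $A_{k+1}$ gives

$$UC(A_k)\le c(A_{k+1})+C(A_k)/\theta,$$

and hence $C(A_{k+1})\ge gC(A_k)$. This cannot hold for all $k=0,\dots,\lfloor\log_g\Lambda\rfloor$, since $C(A_0)\ge C(G)/\Lambda$. Thus $R\tau_{\min}\ge\bar\tau$. ■

## IV. Lower Bounds on Exact Noise

### A. A Conservation Law

We first show that the exact circuit also has a conserved quantity. Suppose that the coupling graph is bipartite, as for a bus with nearest-neighbor coupling. Let $V_a(t)$ be the voltage of node $a$ when all gates on its own side step together. Let $\nu_a(t)$ be its voltage when, instead, all gates on the other side do so.

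*Theorem 1:* For a bipartite coupling graph, all gate sizes, and all wire resistances,

$$\sum_ad_a\int_0^\infty\nu_a(t)\,\dot V_a(t)\,dt=\frac{c(G)}2.$$

*Proof:* Put $W=\mathbf 1-V$. Collecting the node equations of the two experiments gives

$$D\dot V-K\dot\nu=YW,\qquad D\dot\nu-K\dot V=-Y\nu.$$

Multiply these by $\nu^T$ and $W^T$, respectively, and add. Since $Y$ is symmetric, all resistances cancel:

$$\nu^TD\dot V+W^TD\dot\nu=\nu^TK\dot\nu-W^TK\dot W.$$

Now integrate, using $\nu(0)=\nu(\infty)=W(\infty)=0$ and $W(0)=\mathbf 1$. The two terms on the left have equal integrals, by parts. The right side integrates to $\frac12\mathbf 1^TK\mathbf 1=c(G)$. ■

If every $V_a$ is monotone, each integral is an average of a noise waveform, and $\sum_iC_iN(i)\ge c(G)/2$ follows. The next theorem has a smaller constant, but it needs neither monotonicity nor bipartiteness and applies to every set of nets.

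### B. Arbitrary Circuits

Define

$$\gamma\triangleq\sqrt e\int_1^\infty\frac{e^{-z}}z\,dz=0.3617\ldots$$

*Theorem 2:* For every circuit of Section II, every sizing, and every $A\subseteq G$,

$$\sum_{i\in A}C_iN(i)\ge\gamma\,c(A).$$

*Proof:* For real $p>0$, let $H^j(p)=\int_0^\infty pe^{-pt}v^j(t)\,dt$. This is an average of $v^j$, so

$$N(i)\ge\sum_{j\in A\setminus\{i\}}H_x^j(p)\qquad(x\in X_i).\tag{3}$$

We bound $H^j$ from below and then average (3) over a distribution of $p$ chosen separately for each node.

By (1), $H^j=(Y+pD-pK)^{-1}Y\mathbf 1_j$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Since $Y\mathbf 1_j\ge0$, both $H^j$ and $Z\triangleq(Y+pD)^{-1}$ are nonnegative. Using

$$H^j=ZY\mathbf 1_j+pZKH^j\tag{4}$$

twice, we obtain

$$H^j\ge pZKZY\mathbf 1_j.\tag{5}$$

Let $Q=D^{-1}Y$, $E(t)=e^{-tQ}$, and $f(t)=E(t)Q\mathbf 1$. The matrix $E(t)$ is block diagonal, and it is nonnegative because $Q$ has nonpositive off-diagonal entries. Also $Q\mathbf 1\ge0$ and $\int_0^\infty f=\mathbf 1$. Each $f_a$ is thus a probability density, as in Elmore's view of an impulse response [13].

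Since $Z$ is symmetric and $ZD=(Q+pI)^{-1}$,

$$d_xZ_{xa}=\int_0^\infty e^{-pt}E_{ax}(t)\,dt,\qquad (ZY\mathbf 1_j)_b=\int_0^\infty e^{-p\beta}f_b(\beta)\,d\beta\quad(b\in X_j).$$

Fix $i\in A$. In the following sums, $a$ ranges over $X_i$ and $b$ over the nodes of the other nets of $A$. From (3) and (5),

$$d_xN(i)\ge\sum_{a,b}k_{ab}\iint pe^{-p(t+\beta)}E_{ax}(t)f_b(\beta)\,dt\,d\beta.$$

Set $p=1/(2y)$, integrate against $f_x(y)\,dy$, and sum over $x\in X_i$. The identity $E(t)f(y)=f(t+y)$ gives

$$C_iN(i)\ge\sum_{a,b}k_{ab}\iiint\frac{e^{-(t+\beta)/(2y)}}{2y}f_a(t+y)f_b(\beta)\,dt\,dy\,d\beta.$$

Substituting $\alpha=t+y$ and then $y=(\alpha+\beta)u$ yields

$$C_iN(i)\ge\sum_{a,b}k_{ab}\iint\varphi\Big(\frac\alpha{\alpha+\beta}\Big)f_a(\alpha)f_b(\beta)\,d\alpha\,d\beta,\tag{6}$$

where

$$\varphi(z)\triangleq\frac{\sqrt e}2\int_0^z\frac{e^{-1/(2u)}}u\,du.$$

Sum (6) over $i\in A$. Each capacitor inside $A$ appears once from each end, so its coefficient is an average of $\varphi(z)+\varphi(1-z)$. For $z\ge1/2$, write $z/(1-z)=e^\xi$ with $\xi\ge0$. Then

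$$\ln\frac{\varphi'(z)}{\varphi'(1-z)}=\sinh\xi-\xi\ge0.$$

Hence $\varphi(z)+\varphi(1-z)\ge2\varphi(1/2)=\gamma$ for all $z\in(0,1)$. ■

Inequality (3) also holds for the peak produced when the other gates of $A$ step at the same instant. The theorem therefore does not depend on a carefully chosen alignment.

*Corollary 2.1:* In a lumped circuit, $N(i)\ge\hat N(i)/2$, and $\gamma$ may be replaced by $1/2$. If each step is replaced by a ramp of duration at most $\sigma\tau_j$ at gate $j$, the inequality of Theorem 2 holds for lumped circuits with constant $1/(2+2\sigma)$.

*Proof:* At $p=1/\tau_i$, (5) reads $C_iH_i^j\ge\frac12c_{ij}\tau_i/(\tau_i+\tau_j)$. Apply (3) and (2).

A ramp of duration $T$ multiplies $H^j$ by $(1-e^{-pT})/(pT)\ge1/(1+pT)$. The share of net $i$ is thus multiplied by at least $1/(1+\sigma\tau_j/\tau_i)$. Weighted by the two shares, the ratios $\tau_j/\tau_i$ and $\tau_i/\tau_j$ have mean 1. Convexity of $z\mapsto1/(1+\sigma z)$ completes the proof. ■

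## V. Upper Bounds on Exact Noise

### A. Cascaded Filters

Noise also reaches a net through chains of intermediate nets, and the resulting waveforms may oscillate. We need a bound that does not depend on the length of the chain. Define the filters $L_\alpha=1/(1+p\alpha)$ and $B_\alpha=1-L_\alpha$.

*Lemma 3:* For $m\ge0$ and positive time constants, the step response $g$ of $B_{\sigma_1}\cdots B_{\sigma_m}B_\alpha L_\beta$ satisfies $|g(t)|\le\alpha/(\alpha+\beta)$.

*Proof:* Let $y$ be the step response of $B_{\sigma_1}\cdots B_{\sigma_m}$, extended by zero to $t<0$. Let $T$ be a sum of independent exponential random variables with rates $\sigma_1,\dots,\sigma_m$. Then $\prod_kB_{\sigma_k}=\mathbb E\,e^{-T/p}$. The classical transform

$$\int_0^\infty pe^{-pt}J_0(2\sqrt{tT})\,dt=e^{-T/p},$$

which is used similarly for inverses of semigroup generators [14], gives

$$y(t)=\mathbb E\,J_0(2\sqrt{tT})\qquad(t\ge0).$$

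The Bessel function $J_0$ lies in $[0,1]$ up to its first zero and in $[-\frac12,\frac12]$ afterward. Consequently,

$$y(t)\ge-\tfrac12,\qquad y(t)-y(t')\le1\quad\text{for all }t'\le t.\tag{7}$$

Low-pass filters average past values. The identity $(\alpha+\beta+p\alpha\beta)B_\alpha L_\beta=\alpha(1-L_\alpha L_\beta)$ and (7) therefore give

$$(\alpha+\beta)g+\alpha\beta\dot g=\alpha\,(y-L_\alpha L_\beta y)\le\alpha.$$

As $g(0)=0$, we have $g\le\alpha/(\alpha+\beta)$.

For the other direction, write $g=L_\beta(B_\alpha y)=(\alpha/\beta)L_\alpha(B_\beta y)$. Both $B_\alpha y$ and $B_\beta y$ are step responses of high-pass cascades, so they satisfy (7). Hence

$$g\ge-\tfrac12\min(1,\alpha/\beta)\ge-\frac{\alpha}{\alpha+\beta}.\qquad■$$

We also need the exact peak when $m=0$. Maximizing a difference of two exponentials shows that it is $\omega(z)\,\alpha/(\alpha+\beta)$, where

$$\omega(z)=(1+z)z^{z/(1-z)},\qquad z=\frac{\min(\alpha,\beta)}{\max(\alpha,\beta)}.\tag{8}$$

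On $(0,1)$ we have $(1-z)^2(\ln\omega)'=\ln z+2(1-z)/(1+z)\le0$. Thus $\omega$ decreases from $\omega(0^+)=1$ to $\omega(1)=2/e$.

### B. Lumped Circuits

Let $P_{ij}=c_{ij}/C_i$ and $\Gamma={\rm diag}(C_i)-[c_{ij}]$. The row sums of $P$ are at most $\kappa<1$. For $i\ne j$, define the *effective coupling*

$$\tilde c_{ij}\triangleq C_i\big[(I-P)^{-1}\big]_{ij}=C_iC_j(\Gamma^{-1})_{ij}.$$

These weights are symmetric and nonnegative, and they depend only on capacitances.

*Theorem 3:* In a lumped circuit, every sizing satisfies

$$C_iN(i)\le\sum_{j\ne i}\tilde c_{ij}\frac{\tau_i}{\tau_i+\tau_j}\tag{9}$$

and

$$\Big(\frac2e-\frac\kappa{1-\kappa}\Big)\max_i\hat N(i)\le\max_iN(i)\le\frac{\max_i\hat N(i)}{1-\kappa}.\tag{10}$$

*Proof:* Here $pZK={\rm diag}(B_{\tau_i})P$. Iterating (4) gives, for $i\ne j$,

$$H_i^j=\sum_{m\ge1}\ \sum_{i=i_0,\dots,i_m=j}P_{i_0i_1}\cdots P_{i_{m-1}i_m}\,B_{\tau_{i_0}}\cdots B_{\tau_{i_{m-1}}}L_{\tau_j}.$$

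By Lemma 3 and $\kappa<1$, the corresponding series of step responses converges uniformly. By uniqueness of the Laplace transform, its sum is $v_i^j$. The filters commute, so Lemma 3 applies to each term with $\alpha=\tau_i$ and $\beta=\tau_j$. This proves (9).

Apply the lemma instead with $\alpha=\tau_{i_{m-1}}$. Summed over $j$, the walks of length $m$ then contribute at most

$$(P^{m-1}\hat N)(i)\le\kappa^{m-1}\max_k\hat N(k).$$

Summing over $m$ gives the upper bound in (10). For the lower bound, choose $i$ to maximize $\hat N$. By (8), the peaks of the terms with $m=1$ sum to at least $(2/e)\hat N(i)$. Subtract the bounds for $m\ge2$. ■

### C. Resistive Wires

Contracting every net to one node gives a lumped circuit with the same $C_i$ and $c_{ij}$.

*Lemma 4:* As $\epsilon\to0$, the noise on each net at sizes $\epsilon S$ tends to its noise in the contracted circuit at sizes $S$.

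*Proof:* Write $Y=Y_w+\epsilon Y_g$, separating wires from gates. The vector $u(t)=\mathbf 1_j-v^j(t/\epsilon)$ satisfies

$$(D-K)\dot u+(Y_w/\epsilon+Y_g)u=0,\qquad u(0)=\mathbf 1_j.$$

Let $\bar u$ be the corresponding solution of the contracted circuit at sizes $S$, copied to all nodes of each net. Then $Y_w\bar u=0$. The contracted equations say that $(D-K)\dot{\bar u}+Y_g\bar u$ sums to zero on each net. Since nets are connected, this vector equals $Y_w\eta(t)$ for an exponentially decaying $\eta$ independent of $\epsilon$.

The error $\delta=u-\bar u$ starts at zero and satisfies

$$\frac12\frac d{dt}\,\delta^T(D-K)\delta\le-\frac{\delta^TY_w\delta}\epsilon-\delta^TY_w\eta\le\frac\epsilon4\,\eta^TY_w\eta.$$

Therefore $\sup_t\|\delta(t)\|=O(\sqrt\epsilon)$, and all peaks converge. ■

*Theorem 4:* In any circuit of Section II, suppose that

$$\sum_{i\in A}C_iU(i)>\tilde c(A)\qquad\text{for all nonempty }A\subseteq G.$$

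Then some positive sizes satisfy $N(i)\le U(i)$ for all $i$.

*Proof:* Choose $U'(i)<U(i)$ for which the hypothesis still holds. Apply Lemma 1 with $w=\tilde c$ and $\mu_i=C_iU'(i)$. By (9), the resulting sizes meet the bounds $U'$ in the contracted circuit. Lemma 4 completes the proof. ■

## VI. The Noise Floor

### A. Combining the Bounds

The necessary condition involves $c$, and the sufficient condition involves $\tilde c$. For individual pairs, the two can differ by an unbounded factor. Their maximum densities, however, can be compared.

*Lemma 5:* For every $A\subseteq G$,

$$\tilde c(A)\le\frac{2\rho(1-\rho)}{(1-2\rho)^2}\,C(A).$$

*Proof:* Let $\zeta_i=C_i$ for $i\in A$ and $\zeta_i=0$ otherwise. The diagonal entries of $(I-P)^{-1}$ are at least 1, so

$$\zeta^T\Gamma^{-1}\zeta\ge C(A)+2\tilde c(A).\tag{11}$$

Add a ground vertex $0$ to the coupling graph, with $c_{i0}=C_i-\sum_{j\in G}c_{ij}$. Thomson's principle [15] states that any flow $J$ with net outflow $y_i$ at each $i\in G$ satisfies $y^T\Gamma^{-1}y\le\sum_eJ_e^2/c_e$. We construct such a flow from a good sizing.

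Fix $U\in(\rho,1/2)$ and put $h=1-2U$. Lemma 1 provides $\tau$ with all $\hat N(i)\le U$. Define the directed flow

$$F_{ij}=c_{ij}\frac{\max(\tau_j-\tau_i,0)}{\tau_i+\tau_j},\qquad F_{i0}=c_{i0}.$$

Its outflow $F_i^+$ and inflow $F_i^-$ at net $i$ satisfy

$$F_i^+-F_i^-=C_i\big(1-2\hat N(i)\big)\ge hC_i\ge h(F_i^++F_i^-).$$

Hence $F_i^-\le\lambda F_i^+$, where $\lambda=(1-h)/(1+h)$. In order of increasing $\tau_i$, define

$$\xi_i=\sum_{j\in G}F_{ji}\theta_j,\qquad \theta_i=\frac{h\zeta_i+\xi_i}{F_i^+}.$$

By induction, $0\le\theta_i\le1$ and $\xi_i\le F_i^-$. The flow $J_{ij}=\theta_iF_{ij}$ has net outflow $h\zeta_i$ at $i$. Since $F_{ij}\le c_{ij}$, Thomson's principle gives

$$h^2\zeta^T\Gamma^{-1}\zeta\le\mathcal E\triangleq\sum_i\theta_i^2F_i^+.$$

By the Cauchy–Schwarz inequality, $\xi_i^2\le F_i^-\sum_jF_{ji}\theta_j^2$. Thus

$$\theta_i^2F_i^+=h\zeta_i\Big(\theta_i+\frac{\xi_i}{F_i^+}\Big)+\frac{\xi_i^2}{F_i^+}\le h(1+\lambda)\zeta_i+\lambda\sum_jF_{ji}\theta_j^2.$$

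Summing over $i$ gives $\mathcal E\le h(1+\lambda)C(A)+\lambda\mathcal E$. As $h(1+\lambda)=1-\lambda$, we obtain $\mathcal E\le C(A)$. By (11), $2\tilde c(A)\le(h^{-2}-1)C(A)$. Let $U$ decrease to $\rho$. ■

*Theorem 5:* Every circuit of Section II satisfies

$$\gamma\rho\le U^*\le\rho\cdot\min\left\{\frac1{1-\kappa},\ \frac{2(1-\rho)}{(1-2\rho)^2}\right\}.$$

For lumped circuits, $\gamma$ may be replaced by $\max\{\frac12,\ \frac2e-\frac\kappa{1-\kappa}\}$.

*Proof:* For the lower bounds, apply Theorem 2 or Corollary 2.1 to a set attaining $\rho$, or use (10) with $\max_i\hat N(i)\ge\rho$.

For every $U>\rho$, Lemma 1 gives sizes with all $\hat N(i)\le U$. Inequality (10) and Lemma 4 then give $U^*\le U/(1-\kappa)$, which proves the first upper bound. The second follows from Theorem 4 and Lemma 5. ■

*Corollary 5.1:* $0.36\rho\le\min(U^*,1)\le(3+\sqrt3)\rho<4.74\rho$.

*Proof:* The factor $2(1-\rho)/(1-2\rho)^2$ increases with $\rho$ and equals $3+\sqrt3$ at $\rho=1/(3+\sqrt3)$. For larger $\rho$, we have $(3+\sqrt3)\rho>1$. ■

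The lower bounds survive any added constraints on sizes or timing. The upper bounds assume unrestricted sizes, and for resistive wires they may use slow drivers. For lumped circuits, Lemma 2 and (10) give a version with size bounds.

*Corollary 5.2:* Let a circuit be lumped, and let $\rho<U\le1$. Suppose that the size bounds let every $\tau_i$ take any value in a common interval $[\bar\tau/R,\bar\tau]$, with $R$ as in Lemma 2. Then some admissible sizing has all $N(i)\le U/(1-\kappa)$.

### B. Feasibility-Test Algorithm

Maximizing $w(A)-\mu(A)$ is a selection problem, which reduces to a minimum cut [16]. Create a vertex for every net and every pair of positive weight. Join the source to pair $\{i,j\}$ with capacity $w_{ij}$, that pair to $i$ and $j$ with infinite capacity, and net $i$ to the sink with capacity $\mu_i$. The cheapest cut that has the nets $A$ on its source side costs $w(G)-w(A)+\mu(A)$. The largest maximizer can be read from the residual graph, and a parametric search gives $\rho$ itself [17].

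- **Algorithm:** Feasibility test for noise-constrained sizing
- **Input:** Extracted capacitances and bounds $U(i)$
- **Output:** A verdict, with a set of nets if infeasible
- begin
  1) $\mu_i=C_iU(i),\ \forall i\in G$
  2) find $A$ maximizing $0.36\,c(A)-\mu(A)$
  3) if the maximum is positive, return *infeasible* and $A$
  4) compute $\tilde c$, and find the largest $A$ maximizing $\tilde c(A)-\mu(A)$
  5) if $A=\emptyset$, return *feasible with unrestricted sizes*
  6) return *undecided*
- end

Fig. 1. Feasibility test from capacitances.

The algorithm in Fig. 1 takes polynomial time, and Theorems 2 and 4 justify its verdicts. A set returned in step 3 contains a violating net under every sizing. For a uniform bound $U\le1$, Lemma 5 and the calculation in Corollary 5.1 show that the test is undecided only if $0.36\rho\le U<4.74\rho$.

## VII. Examples

The following examples are analytical. No benchmark experiments are reported.

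### A. Sharpness

For two lumped nets with coupling $c$,

$$H_1^2(p)=\frac{pr_1c}{(1+p\tau_1)(1+p\tau_2)-p^2r_1r_2c^2}.$$

The denominator factors as $(1+p\alpha)(1+p\beta)$, with $\alpha+\beta=\tau_1+\tau_2$ and $0<\alpha\beta\le\tau_1\tau_2$. By (8), $N(i)=\omega(z)\hat N(i)$ for both nets. Hence $2\rho/e\le U^*\le\rho$.

If $C_1=C_2$ and $\tau_1=\tau_2$, then $\hat N(i)=\rho$ and $z=(1-\kappa)/(1+\kappa)$. Thus $U^*/\rho\to2/e$ as $\kappa\to0$.

Now fix $c$ and $C_2$, with $\kappa=c/C_2$ as small as desired, and let $C_1\to\infty$. Any sizing with noise at most $2\rho$ must have $\tau_2/\tau_1\to0$, and hence $z\to0$. Thus $U^*/\rho\to1$.

By Theorem 5, every limit point of $U^*/\rho$ for lumped circuits with $\kappa\to0$ lies in $[2/e,1]$. These examples attain both endpoints.

### B. Buses and Planar Coupling Graphs

Consider $n$ parallel lumped wires, each with total capacitance $C$ and coupling $C/4$ to each neighbor. An interior wire then has as much coupling as ground capacitance, a level quoted in [1]. Here $\rho=(n-1)/(4n)$, so $U^*\ge(n-1)/(8n)$. Six such wires already make a bound of $0.1V_{\rm dd}$ unattainable by any sizing.

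In contrast, suppose that the coupling graph is planar and that $c_{ij}\le\epsilon\min(C_i,C_j)$ for every pair. A planar graph can be oriented with out-degree at most three, so $\rho\le3\epsilon$. Therefore $\min(U^*,1)\le15\epsilon$, even if some nets have nearly all of their capacitance in coupling.

## VIII. Conclusion

For linear, step-driven RC circuits with fixed capacitances, the noise floor of unrestricted gate sizing, capped at $V_{\rm dd}$, is within an absolute constant factor of the maximum density of the coupling graph. This gives a condition on the layout for the existence of the solution that fixpoint sizing seeks, and a minimum-cut test for sets of nets that sizing cannot repair.

The constants are sharp for lumped nets in the limit of weak coupling. We have not determined them in general, where the best lower constant lies between $0.3617$ and $2/e$. Nonlinear drivers and restricted switching windows are outside the present analysis.
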